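# The cost of the unobserved past in estimating models for stationary time series with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional-sum-of-squares (CSS) estimation replaces presample values by zeros. Robinson (2006) showed that under long memory this leaves the usual normal limit intact. We show that when the innovations have a finite end point, so that faster rates are possible, no estimate can make the effect of the missing presample negligible. Let the innovation distribution function behave like the $\nu$-th power of the distance from the end point, $\frac12<\nu<2$. Then the minimax rate for the parameters of a stationary fractional model is $n^{-1/\nu}(\log n)^{1/\nu-1/2}$, whereas it is $n^{-1/\nu}$ if the presample values really are zero. For uniform or exponential innovations the two rates are $(\log n)^{1/2}/n$ and $1/n$. The stationary rate is attained by an asymmetric version of CSS which uses neither $\nu$ nor the end point.

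## 1. Introduction

Let $x_t$, $t\in\mathbb Z$, be the stationary causal solution of

$$\sum_{j=0}^\infty\alpha_j(\theta_0)x_{t-j}=\varepsilon_t, \tag{1.1}$$

where the $\varepsilon_t$ are independent and identically distributed with mean zero, $\theta_0$ is an unknown point of $\Theta\subset\mathbb R^p$, and

$$\alpha(s;\theta)=\sum_{j=0}^\infty\alpha_j(\theta)s^j=(1-s)^{\delta(\theta)}\alpha^*(s;\theta),\qquad 0<\delta(\theta)<\tfrac12. \tag{1.2}$$

The factor $\alpha^*$ describes the short memory, and is rational in a FARIMA model. From $x_1,\dots,x_n$ one can form the truncated residuals and the CSS estimate,

$$e_t(\theta)=\sum_{j=0}^{t-1}\alpha_j(\theta)x_{t-j},\qquad \hat\theta_n=\arg\min_{\theta\in\Theta}\sum_{t=1}^ne_t^2(\theta). \tag{1.3}$$

The truncation error $F_t=e_t(\theta_0)-\varepsilon_t$ decays only like $t^{-1/2}$. It vanishes in the rival model in which $x_t=0$ for $t\le0$ and (1.1) holds for $t\ge1$. Following Marinucci and Robinson [12], the stationary model is said to be of type I and its rival of type II.

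Existing theory suggests that the distinction does not matter, to first order, for estimating $\theta_0$. Robinson [16] proved that in the type I model $\hat\theta_n$ has the same limit distribution as the Gaussian maximum likelihood estimate. Bardet and Tchabo MBienkeu [1] treat more general linear processes, and Hualde and Robinson [8] obtain the same limit for type II. For innovations with finite Fisher information, efficiency theory at rate $n^{-1/2}$ is due to Hallin et al. [7] and Robinson [15]. In the nonstationary analysis of Johansen and Nielsen [11], initial values enter the second-order bias.

For positive or bounded innovations, however, $n^{-1/2}$ need not be the right rate. Suppose that $\varepsilon_t$ has a finite lower end point $a_1$ and, for some constant $K$,

$$K^{-1}u^\nu\le P(\varepsilon_t\le a_1+u)\le Ku^\nu,\qquad 0<u\le1, \tag{1.4}$$

where $\frac12<\nu<2$. Centred uniform and exponential variables have $\nu=1$. For gamma and Weibull variables $\nu$ is the shape parameter. Location parameters can then be estimated at rate $n^{-1/\nu}$ (Ibragimov and Has'minskii [9]), and so can finite autoregressions (Davis and McCormick [3], Feigin and Resnick [6]). Feigin, Kratz and Resnick [5] consider moving averages. These methods depend on the few innovations that lie within about $n^{-1/\nu}$ of the end point. Under long memory $F_t$ is far larger than this throughout the sample.

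We determine how much is lost. Put

$$\mathcal R_n(u)=\inf_{\check\theta}\sup_{\theta\in\Theta}P_\theta(\|\check\theta-\theta\|>u),$$

the infimum being over all estimates based on $x_1,\dots,x_n$. Call $r_n$ the minimax rate if $\liminf_n\mathcal R_n(ur_n)>0$ for some $u>0$, while $\limsup_n\mathcal R_n(ur_n)\to0$ as $u\to\infty$. We show that the minimax rate is $n^{-1/\nu}$ for type II, but for type I it is

$$r_n=n^{-1/\nu}(\log n)^{1/\nu-1/2}. \tag{1.5}$$

Thus CSS can be improved by a power of $n$, yet no method removes the effect of truncation. The loss in rate is the same for every memory parameter in $(0,\frac12)$, and it affects the short memory parameters too. To our knowledge, the two types have not previously been shown to have different optimal rates for $\theta_0$.

The form of (1.5) can be explained informally. At the accuracy that matters, $F_t$ is an unknown smooth function of $t$ with $k\asymp\log n$ free coefficients. It can be located only to within $(k/n)^{1/\nu}$, the distance from $a_1$ within which about $k$ innovations fall. Estimating $\theta_0$ amounts to averaging over those innovations, which gains a factor $k^{-1/2}$. A similar gain occurs in boundary regression, between estimating a curve (Jirak, Meister and Reiß [10]) and estimating its linear functionals (Reiß and Selk [14]). There the unknown curve is part of the model. Here the model is parametric and the curve is generated by the innovations themselves.

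Section 2 establishes the two properties of $F_t$ that we need. Section 3 gives an estimate attaining (1.5), and Section 4 shows that no estimate does better. Section 5 treats the type II model.

## 2. Truncation error

We assume throughout that $E\varepsilon_t^4<\infty$ and that $\Theta$ is compact and convex with nonempty interior. The functions $\delta$ and $\alpha^*$ are twice continuously differentiable in $\theta$ near $\Theta$. For some $\varrho>1$, $\alpha^*$ and these derivatives are jointly continuous and are analytic in $|s|\le\varrho$, where $\alpha^*$ has no zeros, and $\alpha^*(0;\theta)=1$. Write

$$\alpha(s;\theta)^{-1}=\sum_{j\ge0}\beta_j(\theta)s^j,\qquad \frac{\partial}{\partial\theta}\log\alpha(s;\theta)=\sum_{j\ge1}\zeta_j(\theta)s^j.$$

We assume that on $\Theta$ the map $\theta\mapsto\alpha(\cdot;\theta)$ is one-to-one and $\Omega(\theta)=\sum_j\zeta_j(\theta)\zeta_j(\theta)'$ is positive definite. Identifiable FARIMA models satisfy these conditions.

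The argument $\theta_0$ is usually dropped, and $K,c$ denote generic positive constants. All bounds and stochastic orders are uniform in $\theta_0\in\Theta$. "With high probability" means with probability tending to one, uniformly in $\theta_0$.

The coefficients $\alpha_j^*$ of $\alpha^*$ are $O(\varrho^{-j})$. Stirling's formula therefore gives, for $j\ge1$,

$$\alpha_j=c_*j^{-1-\delta}\{1+O(j^{-1})\},\quad \Big|\sum_{i=0}^j\alpha_i\Big|\le Kj^{-\delta},\quad|\beta_j|\le Kj^{\delta-1},\quad\|\zeta_j\|\le K/j, \tag{2.1}$$

where $c_*=\alpha^*(1)/\Gamma(-\delta)$ is bounded away from zero. Each differentiation in $\theta$ multiplies the bounds for $|\alpha_j|$ and $|\beta_j|$ by at most $K\log(2j)$.

As in [16], let $h_t=\partial e_t(\theta_0)/\partial\theta$ and $\rho_t=\sum_{j\ge1}\zeta_j\varepsilon_{t-j}$. Then

$$F_t=-\sum_{i\ge0}\alpha_{t+i}x_{-i}=\sum_{j\ge0}\lambda_{tj}\varepsilon_{-j},\qquad\lambda_{tj}=-\sum_{i=0}^j\alpha_{t+i}\beta_{j-i}. \tag{2.2}$$

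Likewise $h_t-\rho_t=\sum_{j\ge 0}\chi_{tj}\varepsilon_{-j}$, where $\chi_{tj}$ has $\partial\alpha_{t+i}/\partial\theta$ in place of $\alpha_{t+i}$. Splitting the sum over $i$ at $j/2$ shows that $|\lambda_{tj}|$, $\|\partial\lambda_{tj}/\partial\theta\|$ and $\|\chi_{tj}\|$ are at most

$$K\Big(\frac{j+1}{t}\Big)^{\delta}\frac{\log\{2(t+j)\}}{t+j}.$$

Since $2\delta<1$,

$$\sum_{j\ge0}\big(\lambda_{tj}^2+\|\partial\lambda_{tj}/\partial\theta\|^2+\|\chi_{tj}\|^2\big)\le K\frac{\log^2(2t)}t. \tag{2.3}$$

Bounds of this kind are the basis of [15, 16].

Let $T=\{t:n/2<t\le n\}$ and $N=|T|$. Every linear combination $Y$ of the innovations satisfies $EY^4\le K(EY^2)^2$, so

$$\max_{t\in T}(|F_t|+\|h_t-\rho_t\|)=O_p(n^{-1/4}\log n),\qquad\max_{1\le t\le n}|x_t|=O_p(n^{1/4}). \tag{2.4}$$

Our first lemma shows that $O(\log n)$ coefficients describe $F_t$ on $T$ to within any power of $n$. This reflects the familiar low numerical rank of Hankel matrices of this kind; see Beckermann and Townsend [2]. Let $\mathcal P_k$ be the space of polynomials $t\mapsto q_t$ of degree at most $k$.

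**Lemma 1.** *For $n\ge8$,*

$$E\min_{q\in\mathcal P_k}\max_{t\in T}|F_t-q_t|\le K(2^{-k}+\varrho^{-n/8}).$$

*Proof.* For $j\ge1$ the coefficient of $s^j$ in $(1-s)^\delta$ is $G(j)$, where

$$G(z)=-\frac{\sin\pi\delta}{\pi}\int_0^1u^{z-\delta-1}(1-u)^\delta\,du.$$

For $\operatorname{Re}z\ge1$ this function is analytic and $|G(z)|\le|G(\operatorname{Re}z)|\le K(\operatorname{Re}z)^{-1-\delta}$. For $t\in T$, $\alpha_{t+i}$ differs by $O(\varrho^{-(n+i)/8})$ from the value at $z=t$ of

$$\sum_{0\le l\le(n+i)/8}\alpha_l^*G(z+i-l).$$

This sum is analytic and $O((n+i)^{-1-\delta})$ on $|z-3n/4|\le n/2$. Its Taylor polynomial of degree $k$ about $3n/4$ thus has error $O(2^{-k}(n+i)^{-1-\delta})$ on $T$. Multiply by $x_{-i}$, sum over $i$, and use $E|x_{-i}|\le K$. □

The second lemma is a converse: a modest change of the presample innovations can imitate any function in a space of dimension $c\log n$. Let $\mathcal F_k$ be the span of the functions $(9+\tau)^{-1-\delta-i}$, $0\le i\le k$, on $0\le\tau\le1$.

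**Lemma 2.** *There is a constant $C>1$ with the following property. For $k\ge1$ and $f\in\mathcal F_k$ with $\sup|f|\le1$, there are numbers $v_0,\dots,v_{10n}$ such that*

$$\max_{1\le s\le n}\Big|\sum_{j=0}^{10n}\lambda_{sj}v_j-f(s/n)\Big|\le K\Big(2^{-k}+\frac{C^k}n\Big),$$

$$\max_j|v_j|\le KC^kn^\delta,\qquad\sum_jv_j^2\le KC^{2k}n.$$

*Proof.* Write $f(\tau)=\sum_{i\le k}q_i(9+\tau)^{-1-\delta-i}$. The polynomial $\sum q_i\xi^i$ is bounded by $K$ on $[\frac1{10},\frac19]$, so $|q_i|\le KC_0^k$ for an absolute constant $C_0$. For $|u|\le1$,

$$(9+\tau+u)^{-1-\delta}=\sum_{i\ge0}\binom{-1-\delta}{i}(9+\tau)^{-1-\delta-i}u^i,$$

and the binomial coefficients have modulus between $1$ and $i+1$. The terms with $i>L$ sum to $O(8^{-L})$.

For $L\ge k$, let $Y$ be the polynomial of degree at most $L$ whose moments $\int_{-1}^1Y(u)u^i\,du$ equal $q_i/\binom{-1-\delta}{i}$ for $i\le k$ and vanish for $k<i\le L$. The $i$-th Legendre polynomial is bounded by $1$ on $[-1,1]$ and its derivative by $i^2$. By the three-term recurrence, the absolute values of its coefficients sum to at most $3^i$. Expanding $Y$ in these polynomials gives $\sup|Y|+\sup|Y'|\le KC_0^k4^L$. Taking $L$ to be a sufficiently large fixed multiple of $k$, we obtain

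$$\sup_\tau\Big|\int_{-1}^1\frac{Y(u)\,du}{(9+\tau+u)^{1+\delta}}-f(\tau)\Big|\le K2^{-k},\qquad\sup|Y|+\sup|Y'|\le KC^k. \tag{2.5}$$

Put $y_i=-c_*^{-1}n^\delta Y(i/n-9)$ for $8n\le i\le10n$, and $y_i=0$ otherwise. Define $v_j=\sum_{i\ge j}\alpha_{i-j}y_i$. Then $y_i=\sum_{j\ge i}\beta_{j-i}v_j$, so $\sum_j\lambda_{sj}v_j=-\sum_i\alpha_{s+i}y_i$. By (2.1), this differs by $O(C^k/n)$ from the integral in (2.5) at $\tau=s/n$.

Finally, summation by parts gives

$$v_j=\sum_{i\ge j}(\alpha_0+\dots+\alpha_{i-j})(y_i-y_{i+1}),$$

and $\sum_i|y_i-y_{i+1}|\le KC^kn^\delta$. The last two assertions follow from (2.1) and Minkowski's inequality. □

## 3. Rate of convergence

For an integer $m$ and a vector $y=(y_t)_{t\in T}$, define

$$Q(y)=\min_{q\in\mathcal P_k}\Big\{\frac1{2m}\sum_{t\in T}(q_t-y_t)_+^2+\frac1N\sum_{t\in T}(y_t-q_t)\Big\}, \tag{3.1}$$

where $u_+=\max(u,0)$. This convex quadratic programme fits a polynomial to the lower edge of the points $y_t$. It is an extreme form of the asymmetric least squares of Newey and Powell [13]. The minimum is attained, because $u_+^2/(2m)-u/N\to\infty$ as $|u|\to\infty$.

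To choose a scale, let $e_{(1)}\le\dots\le e_{(N)}$ be the ordered values of $e_t(\hat\theta_n)$, $t\in T$. Let $\hat b$ be the integer power of $2$ nearest to

$$\big(e_{(\lceil N^{11/12}\rceil)}-e_{(1)}\big)^{12\log(N/m)/\log N},$$

with $\hat b=1$ if this is zero. With $e(\theta)=(e_t(\theta))_{t\in T}$, our estimate is

$$\tilde\theta_n=\arg\min\big\{Q(e(\theta)/\hat b):\ \theta\in\Theta,\ \|\theta-\hat\theta_n\|\le n^{-1/3}\big\}. \tag{3.2}$$

We assume the conditions of Section 2 and (1.4), with $\frac12<\nu<2$. The innovations need not have a density.

**Theorem 1.** *Under the above conditions there is a constant $M$ such that, if $k=\lceil4\log n\rceil$ and $M(k+1)\le m\le(\log n)^2$, then*

$$\tilde\theta_n-\theta_0=O_p\big(n^{-1/\nu}m^{1/\nu-1/2}\big)$$

*uniformly in $\theta_0\in\Theta$. In particular, $\tilde\theta_n-\theta_0=O_p(r_n)$ when $m$ is any sufficiently large fixed multiple of $k$.*

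*Proof.* The constants below do not depend on $M$ once $M$ is large enough.

*(i) The preliminary estimates.* We need a uniform rate for $\hat\theta_n$. Put $D_t=e_t(\theta)-e_t(\theta_0)$, and note that $\sum_j\sup_\Theta\|\partial\alpha_j/\partial\theta\|<\infty$. Each $n^{-1}\sum_{t=j+1}^n\varepsilon_tx_{t-j}$, $j\ge1$, has second moment at most $K/n$. Hence, uniformly in $\theta$,

$$\Big|n^{-1}\sum_{t=1}^n\varepsilon_tD_t\Big|\le\|\theta-\theta_0\|\,O_p(n^{-1/2}).$$

The sample moments $n^{-1}\sum_{\max(i,j)<t\le n}x_{t-i}x_{t-j}$ are bounded in $L^1$ and converge in $L^1$ to the autocovariances. So, again uniformly in $\theta$,

$$n^{-1}\sum_{t=1}^nD_t^2=E\Big[\sum_j\{\alpha_j(\theta)-\alpha_j\}x_{-j}\Big]^2+o_p(1)\|\theta-\theta_0\|^2.$$

The expectation is at least $c\|\theta-\theta_0\|^2$. Indeed, the spectral density is bounded below, and $\theta\mapsto(\alpha_j(\theta))_j$ is a one-to-one $C^1$ map of $\Theta$ into $\ell^2$ whose derivative has full rank. At $\theta=\hat\theta_n$ we have $\sum D_t^2\le2|\sum(\varepsilon_t+F_t)D_t|$, while $\sum F_t^2=O_p(\log^3n)$ by (2.3). Therefore

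$$\hat\theta_n-\theta_0=O_p(n^{-1/2}\log^{3/2}n). \tag{3.3}$$

By (2.4) and (3.3), $\max_T|e_t(\hat\theta_n)-\varepsilon_t|=o_p(n^{-1/6})$. By (1.4), the difference of order statistics defining $\hat b$ then lies, with high probability, within constant factors of $N^{-1/(12\nu)}$. So $\hat b$ is one of boundedly many nonrandom numbers

$$b\asymp(m/N)^{1/\nu},$$

and it suffices to prove the theorem with any such $b$ in place of $\hat b$.

*(ii) Linearization.* The function $Q$ is convex and is unchanged when an element of $\mathcal P_k$ is added to its argument. Shifting $q$ by a constant shows that $|Q(y)-Q(y')|\le2\max_t|y_t-y_t'|$. From now on put

$$y_t=(\varepsilon_t-a_1)/b\ge0,\qquad\ell(\phi)=Q\big((y_t+\phi'\rho_t)_{t\in T}\big).$$

Taylor's theorem gives

$$e_t(\theta_0+b\phi)/b=(\varepsilon_t+F_t)/b+\phi'h_t+O\big(b\|\phi\|^2\max_{1\le s\le n}|x_s|\big).$$

Since $2^{-k}/b=O(n^{-1/2})$, Lemma 1 and (2.4) show that, with high probability,

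$$|Q(e(\theta_0+b\phi)/b)-\ell(\phi)|\le n^{-1/20}(1+\|\phi\|) \tag{3.4}$$

whenever $\theta_0+b\phi\in\Theta$ and $b\|\phi\|\le2n^{-1/3}$.

*(iii) The fit at $\phi=0$.* Let $y_t^\circ=\min(y_t,m^3)$. Let $\hat q$ be the minimizer of least Euclidean norm in $Q(y^\circ)$, and put $z_t=(\hat q_t-y_t^\circ)_+$. The first-order conditions are

$$m^{-1}\sum_Tz_tq_t=N^{-1}\sum_Tq_t,\qquad q\in\mathcal P_k. \tag{3.5}$$

Taking $q=1$ and $q=\hat q$ gives

$$\sum_Tz_t=m,\qquad\sum_Tz_t(z_t+y_t^\circ)=\frac mN\sum_T\hat q_t. \tag{3.6}$$

In particular $\sum_T\hat q_t\ge0$.

Identify $[n/2,n]$ affinely with $[-1,1]$, and write $\|q\|_1=\frac12\int_{-1}^1|q|$. The points $\cos(\pi j/m)$ divide $[-1,1]$ into cells $I_1,\dots,I_m$. Let $I_j$ contain $N_j$ points of $T$, and put $\mu_j=mN_j/N$. Uniformly in $j$,

$$\mu_j\sim m|I_j|/2,\qquad\mu_j\asymp\min(j,m+1-j)/m,$$

and $\mu_j\le2$ for large $n$. For $x\in I_j$ we have $|I_j|\le K\{(1-x^2)^{1/2}/m+m^{-2}\}$.

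The $L^1$ inequalities of Bernstein and Markov (see [4, Chapter 8]) state that for $q\in\mathcal P_k$,

$$\int_{-1}^1(1-x^2)^{1/2}|q'|\le Kk\|q\|_1,\qquad\int_{-1}^1|q'|\le Kk^2\|q\|_1. \tag{3.7}$$

They imply

$$m^{-1}\sum_j\mu_j\Big(\max_{I_j}q-\min_{I_j}q\Big)\le K(k/m)\|q\|_1.$$

As $\sum_T\hat q_t\ge0$, the positive part of $\hat q$ accounts for at least half of $\sum_T|\hat q_t|$. For large $M$ and $n$ it follows that

$$m^{-1}\sum_j\mu_j\Big(\min_{I_j}\hat q\Big)_+\ge\|\hat q\|_1/4.$$

Let $y_j^*$ be the least $y_t$ in $I_j$. The sum of the $z_t$ over $I_j$ is at least $(\min_{I_j}\hat q-y_j^*)_+$, and hence at least $\frac12\mu_j\{(\min_{I_j}\hat q)_+-y_j^*\}$. Summing over $j$,

$$m\ge\frac m8\|\hat q\|_1-\frac12\sum_j\mu_jy_j^*. \tag{3.8}$$

The $y_j^*$ are independent, and (1.4) with $E\varepsilon_t^2<\infty$ gives $E(y_j^*)^2\le K\mu_j^{-2/\nu}$. Because $\nu>\frac12$, the sum in (3.8) has mean at most $K\sum_j\mu_j^{1-1/\nu}\le Km$ and variance at most $K\sum_j\mu_j^{2-2/\nu}=o(m^2)$.

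With high probability, therefore, $\|\hat q\|_1\le K$. By (3.7), $\sup|\hat q|\le K(1+k^2)<m^3$. Then $z_t=(\hat q_t-y_t)_+$, and by (3.5) $\hat q$ is also a minimizer in $Q(y)$. From (3.6),

$$\sum_Tz_t^2\le K_1m,\qquad\sum_Tz_ty_t\le K_1m. \tag{3.9}$$

With high probability at most $K_2m$ of the $y_t$ are at most $4K_1$, by (1.4). Let $S=\{t:z_t\ge1/(4K_2)\}$. Indices with $y_t>4K_1$ contribute at most $m/4$ to $\sum z_t$, and the remaining indices outside $S$ contribute at most $m/4$. Hence $\sum_Sz_t\ge m/2$, and the Schwarz inequality gives

$$|S|\ge m/(4K_1). \tag{3.10}$$

*(iv) The regressors near the edge.* Let $A=\{t\in T:y_t\le m^3\}$, and let $\mathcal G$ be generated by $A$ and $(\varepsilon_t)_{t\in A}$. Then $z$ and $S$ are $\mathcal G$-measurable, and with high probability $z$ vanishes off $A$.

Put $J=\lfloor n^{1/2}\rfloor$ and $\bar\rho_t=\sum_{j=1}^J\zeta_j\varepsilon_{t-j}$. Since $P(t\in A)\le Km^7/n$, with high probability $A$ has at most $m^8$ points, any two being more than $J$ apart. The event $\{t\in A\}$ is independent of $\rho_t-\bar\rho_t$, so $E\sum_A\|\rho_t-\bar\rho_t\|^2\le Km^7/J$. Thus

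$$\max_A\|\rho_t-\bar\rho_t\|=o_p(n^{-1/5}). \tag{3.11}$$

Condition on $\mathcal G$, with $A$ as just described. The $\bar\rho_t$, $t\in A$, involve disjoint sets of innovations, none with index in $A$. Each of these innovations is at most conditioned on an event of probability $1-O(m^7/n)$. So the conditional law of $(\bar\rho_t)_{t\in A}$ is within $O(m^{15}n^{-1/2})$, in total variation, of that of independent copies of $\bar\rho_0$.

We draw two conclusions. First, by (3.9), (3.11) and the bound $N^{-1}\sum_T\rho_t=O_p(n^{-1/2}\log n)$, which follows from (2.1),

$$\Gamma_n:=\sum_T(z_t/m-1/N)\rho_t=O_p(m^{-1/2}). \tag{3.12}$$

Second, there is $c_1>0$ such that, with high probability,

$$\#\{t\in S:|q_t-\phi'\rho_t|>c_1/2\}\ge c_1|S|\quad\text{for all }q\in\mathcal P_k,\ \|\phi\|=1. \tag{3.13}$$

To prove this, note that $\Omega>0$ and the Paley–Zygmund inequality give $P(|x-\phi'\bar\rho_0|>c_1)\ge2c_1$ for some $c_1>0$, all real $x$ and all unit $\phi$. The sets $\{(t,\rho):|q_t-\phi'\rho|>c_1\}$ form a Vapnik–Chervonenkis class of dimension $O(k+1)$. For $|S|$ independent points, the largest deviation of the number falling in such a set from its mean has expectation at most $K\{(k+1)|S|\}^{1/2}$. This is the standard symmetrization and entropy bound [18, Chapters 2.3 and 2.6], which does not need identical distributions. By (3.10) it is at most $c_1|S|/2$ for large $M$. The bounded differences inequality and (3.11) now yield (3.13).

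*(v) Conclusion.* For real $u$ and $\Delta$,

$$(u+\Delta)_+^2-u_+^2-2u_+\Delta\ge\min(\Delta^2,u_+^2).$$

Apply this with $u=\hat q_t-y_t$ and $\Delta=q_t-\hat q_t-\phi'\rho_t$, and use (3.5). We obtain

$$\ell(\phi)-\ell(0)+\phi'\Gamma_n\ge\frac1{2m}\inf_{q\in\mathcal P_k}\sum_S\min\{(q_t-\phi'\rho_t)^2,z_t^2\}.$$

By (3.10) and (3.13), the right side is at least $c\|\phi\|^2$ for $\|\phi\|\le1$. The left side is convex and vanishes at zero, so it is at least $c\|\phi\|$ for $\|\phi\|\ge1$.

By (3.3), with high probability $\theta_0$ belongs to the set in (3.2). For $\tilde\phi=(\tilde\theta_n-\theta_0)/b$, (3.4) then gives

$$c\min(\|\tilde\phi\|^2,\|\tilde\phi\|)\le(\|\Gamma_n\|+n^{-1/20})\|\tilde\phi\|+2n^{-1/20}.$$

By (3.12), $\tilde\phi=O_p(m^{-1/2})$, which is the assertion. □

## 4. Lower bound

Suppose further that $\varepsilon_t$ has a density $g$ which is positive and continuously differentiable on $(a_1,a_2)$, $a_2\le\infty$, vanishes elsewhere, and satisfies

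$$\frac{|g'(u)|}{g(u)}\le K\Big(\frac1{u-a_1}+\frac1{a_2-u}+1+|u|\Big). \tag{4.1}$$

If $a_2<\infty$, suppose also that $P(\varepsilon_t>a_2-u)\le Ku^\nu$ for $u>0$. The examples following (1.4) all qualify. The density $g$ may be known to the statistician. Write $P_\theta^n$ for the law of $x_1,\dots,x_n$.

**Theorem 2.** *Under the above conditions, uniformly in $\theta_1,\theta_2\in\Theta$,*

$$\|P_{\theta_1}^n-P_{\theta_2}^n\|_{TV}\le K\|\theta_1-\theta_2\|/r_n+o(1). \tag{4.2}$$

*Consequently the minimax rate in the stationary model is (1.5).*

*Proof.* Take $\|\theta_1-\theta_2\|=3ur_n$. By (4.2), the probabilities under $\theta_1$ and $\theta_2$ that an estimate errs by more than $ur_n$ sum to at least $1-Ku-o(1)$. Together with Theorem 1 this gives the last assertion.

To prove (4.2), we first reveal roughly how close each innovation is to an end point, which makes the model regular. We then offset a change of $\theta$ by a change of the presample, chosen so that the innovations closest to the end points hardly move. The symbols $k$, $A$ and $\mathcal G$ are given new meanings.

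*(i) Labels.* Take a dyadic partition of unity $\sum_{l\in\mathbb Z}\omega_l^2=1$ on $(a_1,a_2)$, with $\omega_l\in C^1$ and $|\omega_l'|\le K2^{|l|}$. The function $\omega_0$ vanishes near the finite end points and is not identically zero. For $l\ge1$, $\omega_l$ is supported where $u-a_1\asymp2^{-l}$, and $\int\omega_l^2\asymp2^{-l}$. For $l\le-1$ the same holds at $a_2$ with $|l|$ in place of $l$; these functions are omitted if $a_2=\infty$.

Independently for $-10n\le t\le n$, attach to $\varepsilon_t$ a label $l_t$ with $P(l_t=l\mid\varepsilon_t)=\omega_l^2(\varepsilon_t)$. Put $w_t=4^{|l_t|}$. For all $y>0$,

$$P(w_t>y)\le Ky^{-\nu/2},\qquad E(w_t;w_t\le y)\le Ky^{1-\nu/2}. \tag{4.3}$$

Given $l_t=l$, $\varepsilon_t$ has density $g_l\propto g\omega_l^2$, which is $C^1$ on the whole line. Let $\psi_t=-(g_{l_t}'/g_{l_t})(\varepsilon_t)$ and $\varepsilon_t^\circ=\varepsilon_t-E(\varepsilon_t\mid l_t)$. For $t<-10n$ put $\varepsilon_t^\circ=\varepsilon_t$.

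By (4.1), for $l\ne0$ the density $g$ varies by a bounded factor over the support of $\omega_l$, which has length $O(2^{-|l|})$. For $l=0$ we use $E\varepsilon_t^4<\infty$. Writing $E_*$ for expectation given the labels, we find

$$E_*\psi_t=0,\quad E_*\psi_t\varepsilon_t^\circ=1,\quad J_t:=E_*\psi_t^2\le Kw_t,\quad E_*(\psi_t\varepsilon_t^\circ)^2+E_*\varepsilon_t^4\le K.$$

Consider linear forms $V_t=\sum_{s\le n}B_{ts}\varepsilon_s$, $-10n\le t\le n$, whose coefficients are square-summable and depend only on the labels. We claim that

$$E_*\Big\{\sum_t(\psi_tV_t-B_{tt})\Big\}^2\le K\sum_tw_tE_*V_t^2. \tag{4.4}$$

The sum in braces equals

$$\sum_t\psi_tE_*V_t+\sum_tB_{tt}(\psi_t\varepsilon_t^\circ-1)+\sum_t\sum_{s\ne t}B_{ts}\psi_t\varepsilon_s^\circ.$$

With $\sigma_s^2=E_*(\varepsilon_s^\circ)^2$, the three second moments are at most

$$\sum_tJ_t(E_*V_t)^2,\qquad K\sum_tB_{tt}^2,\qquad\sum_{s\ne t}J_t\sigma_s^2B_{ts}^2+\sum_{s\ne t}|B_{ts}B_{st}|,$$

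the last sum being over labelled indices. By the Schwarz inequality $J_t\sigma_t^2\ge1$. Hence $B_{tt}^2\le J_t\sigma_t^2B_{tt}^2$ and $2|B_{ts}B_{st}|\le J_t\sigma_s^2B_{ts}^2+J_s\sigma_t^2B_{st}^2$. This proves (4.4).

*(ii) Moving the presample.* Condition on the labels and on $(\varepsilon_s)_{s<-10n}$, whose joint law does not involve $\theta$. The joint density of $\mathbf u=(\varepsilon_0,\dots,\varepsilon_{-10n})$ and $\mathbf x=(x_1,\dots,x_n)$ is then

$$L_\theta(\mathbf u,\mathbf x)=\prod_{j=0}^{10n}g_{l_{-j}}(\varepsilon_{-j})\prod_{t=1}^ng_{l_t}\Big(e_t(\theta)-\sum_{j\ge0}\lambda_{tj}(\theta)\varepsilon_{-j}\Big).$$

Let $\theta$ move at unit speed along the segment from $\theta_1$ to $\theta_2$, and let a dot denote the derivative. By (2.3) and Fubini's theorem, the infinite series has an absolutely continuous version on the segment, with termwise derivative. In what follows, coefficients and expectations are taken at the current point $\theta$.

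Put $\eta_t=\dot e_t-\sum_j\dot\lambda_{tj}\varepsilon_{-j}$. By (2.1) and (2.3),

$$\eta_t=\sum_{s<t}b_{ts}\varepsilon_s,\qquad|b_{ts}|\le\frac K{t-s}\ \ (1\le s<t),\qquad\sum_{s\le0}b_{ts}^2\le K\frac{\log^2(2t)}t. \tag{4.5}$$

Let $\mathbf v=(v_0,\dots,v_{10n})$ be any linear forms in the innovations of the kind allowed in (4.4). Set

$$V_{-j}=v_j,\qquad V_t=\eta_t-\sum_{j=0}^{10n}\lambda_{tj}v_j\quad(1\le t\le n),$$

and let $B_{ts}$ be the coefficients of these forms. At fixed $\mathbf x$ we have $\partial\varepsilon_t/\partial\varepsilon_{-j}=-\lambda_{tj}$ for $t\ge1$. Since $\eta_t$ does not involve $\varepsilon_t$, it follows that $\operatorname{div}_{\mathbf u}\mathbf v=\sum_tB_{tt}$, and

$$\dot L_\theta+\operatorname{div}_{\mathbf u}(L_\theta\mathbf v)=-L_\theta\sum_{t=-10n}^n(\psi_tV_t-B_{tt}).$$

Both $L_\theta\mathbf v$ and its $\mathbf u$-derivatives are integrable, so the divergence disappears when $\mathbf u$ is integrated out. The same integration by parts underlies Stam's inequality for Fisher information [17].

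Now integrate along the segment and average over the conditioning variables. By (4.4), for any event $\mathcal E$ determined by the labels,

$$\|P_{\theta_1}^n-P_{\theta_2}^n\|_{TV}\le P(\mathcal E^c)+K\|\theta_1-\theta_2\|\sup_\theta\Big\{E\Big(1_{\mathcal E}\sum_{t=-10n}^nw_tV_t^2\Big)\Big\}^{1/2}. \tag{4.6}$$

For a small constant $c_0>0$, put

$$k=\lfloor c_0\log n\rfloor,\qquad W=(n/k)^{2/\nu},\qquad A=\{1\le t\le n:w_t>W\}.$$

Then $P(t\in A)\le Kk/n$ and $kW\asymp r_n^{-2}$. Let $\mathcal E_0$ be the event that $|A|\le k^2$ and distinct points of $A\cup\{0\}$ are at least $n/k^3$ apart. Let $\mathcal E$ require in addition that $\max_{1\le t\le n}w_t\le n^{2/\nu}\log n$. By (4.3), $P(\mathcal E^c)\to0$. It remains to choose $\mathbf v$ so that

$$E\Big(1_{\mathcal E}\sum_tw_tV_t^2\Big)\le KkW. \tag{4.7}$$

*(iii) Local functions.* Let $\mathcal G$ be generated by $A$ and $(l_t)_{t\in A}$. We construct $\mathcal G$-measurable functions $f_t\in\mathcal F_k$, $t\in A$, such that

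$$C_t=\sum_{s\in A}w_s\{1(s=t)-f_t(s/n)\}^2+\frac{kW}n\sum_{s=1}^nf_t^2(s/n)$$

satisfies

$$E\sum_{t\in A}C_t\le KkW. \tag{4.8}$$

Since $\nu>\frac12$, we can fix $\kappa,\gamma\in(0,\frac12)$ with $\nu+\kappa(1-2\gamma)>1$. Then fix an integer $r$ with $(r+1)\gamma\nu/2>1$. For given $t$, and for $s\ne t$ in $\{1,\dots,n\}$, define

$$d_s=k|s-t|/n,\qquad X_s=1(s\in A)\frac{w_s}W(1+d_s)^{-4}.$$

For $Z\subset A\setminus\{t\}$ put $\Pi_Z=\prod_{s\in Z}\max(1,d_s^{-2})$.

Write $\xi(\tau)=1/(9+\tau)$ and $\xi_s=\xi(s/n)$. Let $i$ be the largest odd integer with $(r+2)i\le k$. The function $\Phi(y)=\sin(i\arcsin y)/(iy)$ is a polynomial of degree $i-1$, with $\Phi(0)=1$ and $|\Phi(y)|\le\min\{1,(i|y|)^{-1}\}$ on $[-1,1]$. If $|Z|\le r$, the function

$$f_{t,Z}=(\xi/\xi_t)^{1+\delta}\,\Phi(\xi-\xi_t)^{r+2}\prod_{s\in Z}\frac{\xi-\xi_s}{\xi_t-\xi_s}$$

belongs to $\mathcal F_k$. It equals $1$ at $t/n$ and $0$ at $s/n$ for $s\in Z$. Each factor of the product is at most $K(1+k|\tau-t/n|)\max(1,d_s^{-1})$ in modulus, so

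$$f_{t,Z}^2(\tau)\le K\Pi_Z(1+k|\tau-t/n|)^{-4}. \tag{4.9}$$

Define

$$H_t=\min_{|Z|\le r}\Pi_Z\Big(1+\sum_{s\notin Z}X_s\Big).$$

Take $f_t=f_{t,Z}$ with a minimizing $Z$ if $H_t<w_t/W$, and $f_t=0$ otherwise. Then $C_t\le KW\min(w_t/W,H_t)$. As $H_t$ is independent of $w_t$, (4.3) gives

$$E(C_t;t\in A)\le K\frac{kW}n\Big\{1+\int_1^\infty y^{-\nu/2}P(H_t>y)\,dy\Big\}. \tag{4.10}$$

We show that the integral is bounded. By (4.3), $P(X_s>y)\le K(k/n)y^{-\nu/2}(1+d_s)^{-2\nu}$. Since $2\kappa<1<2\nu$,

$$\sum_s\max(1,d_s^{-2\kappa})P(X_s>y)\le Ky^{-\nu/2},\qquad y>0. \tag{4.11}$$

For large $y$ let $Z=\{s:X_s>y^\gamma\}$. By independence and (4.11),

$$P(|Z|>r)\le Ky^{-(r+1)\gamma\nu/2}\le K/y,$$

and

$$E\exp\Big(y^{-\gamma}\sum_{s\notin Z}X_s\Big)\le\exp\Big\{2y^{-\gamma}\sum_sE(X_s;X_s\le y^\gamma)\Big\}\le K.$$

So, outside an event of probability $K/y$, we have $|Z|\le r$ and $\sum_{s\notin Z}X_s\le y^{2\gamma}$.

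Suppose that these two bounds hold and $H_t>y$. Using the empty set in the definition of $H_t$ shows that some $X_s$ exceeds $y/(2r)$. Using $Z$ shows that $\Pi_{A\setminus\{t\}}>y^{1-2\gamma}/2$. Now

$$E\Pi_{A\setminus\{t\}}^\kappa\le\exp\Big(K\frac kn\sum_{s:\,d_s\le1}d_s^{-2\kappa}\Big)\le K,$$

and this product has independent factors, each at least one. By Markov's inequality and (4.11), the probability that both events occur is at most

$$Ky^{-\kappa(1-2\gamma)}\sum_s\max(1,d_s^{-2\kappa})P\Big(X_s>\frac y{2r}\Big)\le Ky^{-\nu/2-\kappa(1-2\gamma)}.$$

Our choice of $\kappa$ and $\gamma$ makes the integral in (4.10) bounded, which proves (4.8).

*(iv) The choice of $\mathbf v$.* On $\mathcal E_0$, (4.9) gives $\sup|f_t|\le Kk^{2r}$. Apply Lemma 2 to $f_t$, after rescaling, and call the resulting numbers $v_j^{(t)}$. With $p_0=P(l_0=0)>0$, put

$$v_j=\frac{1(l_{-j}=0)}{p_0}\sum_{t\in A}\eta_tv_j^{(t)}.$$

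Thus we move only those presample innovations that are well inside the support. For $1\le s\le n$,

$$V_s=U_s-\sum_{t\in A}\eta_tR_{ts},$$

where

$$U_s=\eta_s-\sum_{t\in A}\eta_tf_t(s/n),\qquad R_{ts}=\sum_j\lambda_{sj}v_j^{(t)}\frac{1(l_{-j}=0)}{p_0}-f_t(s/n).$$

Let $E_s$ denote expectation given $\mathcal G$ and $l_s$. We claim that on $\mathcal E_0$, for all real $u_t$,

$$\max_{1\le t\le n}E_s\eta_t^4\le K,\qquad E_s\Big(\sum_{t\in A}u_t\eta_t\Big)^2\le K\sum_{t\in A}u_t^2. \tag{4.12}$$

Under this conditioning the innovations are independent with bounded fourth moments. Their means are zero at nonpositive times, $O(1)$ on $A\cup\{s\}$, and $O(k/n)$ elsewhere. The first bound follows from (4.5) and the separation of $A$.

For the second, (4.5) shows that the sequences $(b_{ti})_i$, $t\in A$, have bounded $\ell^2$ norms and pairwise inner products $O(n^{-1/2})$. Since $|A|\le k^2$,

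$$\sum_i\Big(\sum_{t\in A}u_tb_{ti}\Big)^2\le K\sum_{t\in A}u_t^2.$$

This bounds both the conditional variance and the squared contribution of $\varepsilon_s$ to the conditional mean. All other innovations together contribute $O(k^5/n)$ to the mean of each $\eta_t$, $t\in A$. This proves (4.12).

We can now bound the three contributions to (4.7).

*The terms $U_s$.* For $s\notin A$, (4.3) gives $E(w_s\mid\mathcal G)\le KkW/n$. So (4.12) and (4.8) give

$$E\Big(1_{\mathcal E_0}\sum_{s=1}^nw_sU_s^2\Big)\le K\Big(kW+E\sum_{t\in A}C_t\Big)\le KkW.$$

*The terms $R_{ts}$.* The presample labels are independent of $\mathcal G$ and $l_s$. Lemma 2 and (2.3) therefore give, on $\mathcal E_0$,

$$(E_sR_{ts}^4)^{1/2}\le Kk^{4r}\Big(4^{-k}+\frac{C^{2k}}{n^2}+C^{2k}n^{2\delta}\frac{\log^2(2n)}s\Big).$$

Choose $c_0$ so that

$$2c_0\log C<\min\Big\{1-2\max_\Theta\delta,\ \frac2\nu-1\Big\}.$$

The average over $1\le s\le n$ of the bound on $(E_sR_{ts}^4)^{1/2}$ is then $O(n^{-c})$ for some $c>0$. By (4.3), $E(w_s;w_s\le n^{2/\nu}\log n)\le Kn^{2/\nu-1}\log n$. The Schwarz inequality and (4.12) now yield

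$$E\Big\{1_{\mathcal E}\sum_{s=1}^nw_s\Big(\sum_{t\in A}\eta_tR_{ts}\Big)^2\Big\}\le Kk^4n^{2/\nu-c}\log n=o(kW).$$

*The presample terms.* We have $w_{-j}=1$ whenever $v_j\ne0$. By Lemma 2 and (4.12),

$$E\Big(1_{\mathcal E}\sum_jw_{-j}v_j^2\Big)\le Kk^{4+4r}C^{2k}n=o(kW).$$

This proves (4.7), and (4.2) follows from (4.6). □

## 5. Zero presample values

Finally consider the type II model, $x_t=\sum_{j=0}^{t-1}\beta_j\varepsilon_{t-j}$ for $t\ge1$. The coefficients and the innovations satisfy the same conditions as in Theorem 2.

**Theorem 3.** *Under the above conditions the minimax rate in the type II model is $n^{-1/\nu}$.*

*Proof.* Here $F_t=0$ and $h_t=\sum_{j=1}^{t-1}\zeta_j\varepsilon_{t-j}$.

For the lower bound, (4.6) holds with no presample and with $V_t=\dot e_t$, which is independent of $w_t$ and has bounded variance. Take $\mathcal E=\{\max_{1\le t\le n}w_t\le yn^{2/\nu}\}$. By (4.3),

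$$\|P_{\theta_1}^n-P_{\theta_2}^n\|_{TV}\le Ky^{-\nu/2}+Ky^{1/2-\nu/4}n^{1/\nu}\|\theta_1-\theta_2\|.$$

Choosing $y$ large, and then $n^{1/\nu}\|\theta_1-\theta_2\|$ equal to a small constant, makes this less than $\frac12$.

For the upper bound, (2.4) remains true. So does (3.3), because $x_t$ differs from its stationary counterpart by a term tending uniformly to zero in mean square. Lemma 1 is no longer needed, so the proof of Theorem 1 applies with $k=0$ and any $m\to\infty$ with $m\le(\log n)^2$. It gives an estimate with error $O_p(n^{-1/\nu}m^{1/\nu-1/2})$.

As $m$ may diverge arbitrarily slowly, $\mathcal R_n(u_nn^{-1/\nu})\to0$ for every sequence $u_n\to\infty$. Since $\mathcal R_n$ is monotone, this is equivalent to $\limsup_n\mathcal R_n(un^{-1/\nu})\to0$ as $u\to\infty$. □

The unobserved past therefore costs exactly a factor of order $(\log n)^{1/\nu-1/2}$. We have not treated $\nu\le\frac12$ or the borderline case $\nu=2$, nor obtained a limit distribution for $\tilde\theta_n$.
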